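# When Does Instance Selection Help? Minimax Limits of Active Knowledge Distillation for Session-based Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

A large language model (LLM) can teach a small recommender by ranking candidate items, but this form of knowledge distillation (KD) meets two obstacles. 1) Only a few sessions can be sent to the LLM. 2) Its lists may be incorrect, or may repeat what the recommender already predicts. Existing active KD methods select sessions through a max-min game with hand-assigned gains. We solve the game whose payoff is the student's test error, up to logarithmic factors, for Gaussian session encodings and incoherent pre-trained item embeddings.

With $N$ items, dimension $d$, and $b$ noisy top-$K$ lists queried from a pool of $m$ sessions, the optimal error is $1$ for $b\ll Nd/K$, is $Nd/(K^2b)$ for $Nd/K\ll b\ll Nd$, and is $Nd/(K^2m)$ for $b\gg Nd$. Thus no selection policy beats random sampling until the budget reaches the number of student parameters. Beyond that point, selection matches querying the entire pool. If an adversary places a fraction $\alpha$ of effective lists and a fraction $\eta$ of incorrect ones, the optimal error is $1/K$, and attaining it takes exactly $\lfloor\eta/\alpha\rfloor+1$ candidate students.

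## Introduction

In LLM-based KD for session-based recommendation (SBR), a conventional recommender shortlists $\kappa$ items, the LLM returns its top $K$ in order, and a pre-trained student is fine-tuned on these lists. ALKDRec (Du et al. 2025) queries only a small subset of the sessions. It regards each answer as *effective*, *similar* or *incorrect*, and maximizes a sum of gains against the worst placement of the three types.

These gains are postulated, so the game does not say how accurate the student becomes. Two questions remain. Firstly, *how much can any selection policy gain from a given budget?* Secondly, *what can be learned from a teacher whose incorrect answers are placed adversarially, and may outnumber its effective ones?*

To answer the first question, we count near-ties. A student at distance $\delta$ from the truth is unsure about roughly $K^2\delta$ comparisons in a top-$K$ list. When this number exceeds one, almost all sessions are about equally informative. When it is below one, informative sessions are rare and selection pays. To answer the second question, we show that long lists act as an error-correcting code: two students at distance well above $1/K$ give different lists on almost every session.

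**Contribution.** For a teacher with bounded noise, we prove the following law, up to logarithmic factors.

| Budget | Optimal error | Attained by |
|---|---|---|
| $b\ll Nd/K$ | $1$ | no queries |
| $Nd/K\ll b\ll Nd$ | $Nd/(H^2b)$ | random sessions |
| $b\gg Nd$ | $Nd/(H^2m)$ | sessions with near-ties |

Here $H=K$ in the protocol of ALKDRec, and $H=\kappa$ if the learner chooses which $K$ shortlisted items are ranked. The upper bounds take polynomial time. The lower bounds hold for all adaptive policies, even with a perfect teacher. For adversarial placement, we determine the optimal error and the exact number of candidate students needed.

## Related Work

**Active knowledge distillation.** Ranking distillation goes back to Tang and Wang (2018). The max-min selection game is due to Baykal et al. (2023), and Du et al. (2025) introduced the three effects. Both optimize surrogate gains. Phuong and Lampert (2019) analyze linear students that receive soft labels. The minimax theory of active classification (Hanneke and Yang 2015) and active regression (Musco et al. 2022) concerns one label or number per query.

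**Learning from rankings.** The closest result we know is by Fotakis et al. (2022), who learn linear rankers from complete rankings under Gaussian inputs and bounded noise. They use $\tilde O(d\log N/\varepsilon)$ samples for Kendall error $\varepsilon$ and $\tilde O(dN/\varepsilon)$ for top-1 error $\varepsilon$. They allow arbitrary embeddings. Under our stronger assumptions, the case $K=N$ of our law gives $\tilde\Theta(d+d/(N\varepsilon))$ for top-1 error. Martín-Urcelay et al. (2026) use ranking queries to learn a linear classifier actively. Under Plackett–Luce noise, the value of a list is about linear in its length (Hajek, Oh and Xu 2014).

**Techniques.** Querying near ties is margin-based active learning (Balcan, Broder and Zhang 2007). Combining it with restarted mirror descent follows Zhang, Shen and Awasthi (2020). Counting transcripts follows Kulkarni, Mitter and Tsitsiklis (1993). Lemma 3 is a rigidity argument of the kind used by Hand, Lee and Voroninski (2018). Returning several candidates is list-decodable learning (Charikar, Steinhardt and Valiant 2017), and we generate them by sample compression (Littlestone and Warmuth 1986).

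## The Proposed Method

**Problem Definition.** A session has an encoding $x\sim\mathcal N(0,I_d)$. A student is a matrix $W\in\mathbb R^{N\times d}$ with rows $w_v$, and it ranks items by the scores $\langle w_v,x\rangle$. The learner sees $m$ independent sessions and makes $b\le m$ adaptive queries on them. Put
$$L=\log^2(Ndm),\qquad r=L^{-3},\qquad h=L^{-1/2}.$$
We assume that $N\ge L$ and that $L$ is sufficiently large. Constants $c,C>0$ depend only on the noise parameters and may change between occurrences. A quantity is *negligible* if it is at most $e^{-cL}$, and "w.h.p." means except with negligible probability.

The pre-trained recommender $W^0$ has unit rows with $|\langle w^0_u,w^0_v\rangle|\le r$ for $u\ne v$. Random embeddings satisfy this when $d\ge L^7$. The true preferences are given by an unknown $W^*$ in the convex set
$$\mathcal W=\Big\{W:\ \max_v\|w_v-w_v^0\|\le r,\ \ \sum_v(w_v-w^0_v)=0,\ \ \langle W-W^0,W^0\rangle=0\Big\}.$$
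The two equations only fix a common shift and scale, which do not affect rankings. Any matrix with rows within $cr$ of $W^0$ has an equivalent copy in $\mathcal W$: center it, rescale it, and add the mean row of $W^0$.

The error of a predictor $f$ is $\mathrm{err}(f)=\Pr_x[f(x)\ne\arg\max_v\langle w_v^*,x\rangle]$.

Let $2\le K\le\kappa\le N$. The *shortlist* of $x$ consists of its top $\kappa$ items under $W^0$. We consider two protocols.

- **Fixed candidates** ($H=K$). The teacher receives the whole shortlist.
- **Chosen candidates** ($H=\kappa$). The teacher receives $K$ shortlisted items picked by the learner.

The teacher returns an ordered list of $K$ items. The *correct list* consists of the top $K$ received items, ordered by $W^*$.

**Model Overview.** We first bound what any policy can achieve. We then match this bound by querying the student's near-ties. Finally, we let an adversary place the three effects.

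### Limits of instance selection

**Theorem 1.** *Fix $W^0$ and either protocol, and let the teacher always be correct. For every adaptive randomized policy there is $W^*\in\mathcal W$ such that $\mathrm{err}\ge L^{-C}\min\{1,\varepsilon\}$ with probability at least $1/2$, where:*

1. *$\varepsilon=1$ if $b\le Nd/(KL^C)$;*
2. *$\varepsilon=Nd/(H^2b)$ if $b\le Nd/L^C$;*
3. *$\varepsilon=Nd/(H^2m)$ for every $b$;*
4. *$\varepsilon=Nd/(qKb)$ if candidates are fixed, $b\le Nd/(qL^C)$, and the policy sees only the unordered sets of the top $j_1,\dots,j_q\le K$ items of each list.*

*Proof sketch.* A perturbation of size $\delta$ reorders only near-ties. Up to logarithms, every session in the pool therefore reveals at most $1+H^2\delta$ bits, and the whole pool reveals at most $mH^2\delta$. Locating the perturbation takes order $Nd$ bits. Full proofs of all results are in the appendices. ∎

### Active learning from near-ties

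A teacher has *bounded noise* with advantage $g>0$ if it answers queries independently and satisfies the following condition. Whenever $u$ precedes $v$ in the correct list,
$$\Pr[u\text{ is placed ahead of }v]-\Pr[v\text{ is placed ahead of }u]\ge g.$$
Unlisted items count as tied last. No list needs to be entirely correct.

Let $\varphi$ and $\bar\Phi$ denote the standard normal density and upper tail.

**Definition 1** (Probes). Fix $W\in\mathcal W$ and a window $0<\gamma\le K/(H^2L)$. Let $s=Wx$ and define $t$ by $\bar\Phi(t)=H/(NL)$. A pair $\{u,v\}$ is *tied* if $s_u,s_v\in[t,t+h]$ and $|s_u-s_v|\le\gamma$. The session is *usable* if:

- $\|x\|\le\sqrt{dL}$ and $\|(W-W^0)x\|_\infty\le h/4$;
- at most $H$ items score at least $t-h$;
- at most $K/2$ pairs are tied.

A *probe* is a tied pair in a usable session such that no third score is within $\gamma$ of $s_u$ or $s_v$.

**Algorithm 1.** Given a number $M$ of sessions to inspect, set $\gamma=L^{C_0}Nd/(H^2M)$ for a large constant $C_0$, and start at $W=W^0$. Repeat the following steps, with the block sizes and restarts of Lemma 6.

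1. Take a block of unused sessions and compute their probes under $W$.
2. Query the sessions that have a probe. With chosen candidates, submit the probed items, padded from the shortlist.
3. Start with $G=0$. For each probe in which the teacher puts $u$ ahead of $v$, add $x$ to row $u$ of $G$ and subtract it from row $v$.
4. Take a mirror step within $\mathcal W$ in the direction $G$.

**Theorem 2.** *For either protocol and every teacher with bounded noise, Algorithm 1 runs in polynomial time and satisfies the following w.h.p.*

1. *If $b\ge L^CNd/K$, then $M=b$ gives $\mathrm{err}\le L^CNd/(H^2b)$.*
2. *If $b\ge L^CNd$, then $M=m$ gives $\mathrm{err}\le L^CNd/(H^2m)$ with at most $b$ queries.*

*Proof sketch.* In expectation, each probe moves the student toward the truth. The probes of one session involve different rows, so their updates do not interfere. About $Nd$ probes suffice, and an average session has about $H^2\gamma$ of them. ∎

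### The max-min game with three effects

**Definition 2** (Effects). Let candidates be fixed, and let the teacher be an arbitrary measurable map from sessions to lists. A session is *similar* if the teacher returns the top-$K$ list of $W^0$. Otherwise it is *effective* if the list is correct, and *incorrect* if not.

Fix constants $\alpha>0$ and $\eta\ge0$ with $\alpha+\eta<1$. The teacher is *admissible* if effective sessions have probability at least $\alpha$ and incorrect sessions have probability at most $\eta$.

**Theorem 3.** *Let $\ell=\lfloor\eta/\alpha\rfloor+1$.*

1. *From one batch of $L^CNd/K$ random sessions, a learner can output $\ell$ students such that, for every $W^*$ and admissible teacher, w.h.p. one of them has error at most $L^C/K$.*
2. *Suppose $L^C\le K\le N/L^C$, and let the learner know the teacher's answer on every session. If it outputs $\ell$ predictors, then on some admissible instance all have error at least $1/(KL^C)$, with probability at least $1/2$. If it outputs fewer than $\ell$, then on some admissible instance all have error at least $L^{-C}$, with probability at least $1/\ell$.*

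*Proof sketch.* Along a correct list, the true scores decrease monotonically. The scores of a student at distance much more than $1/K$ oscillate on almost every session. Such a student can therefore explain almost nothing but incorrect lists, and fewer than $\ell$ groups of mass $\alpha$ fit among those. ∎

## Analysis

We draw five consequences. All comparisons are up to logarithmic factors.

**RQ1: Does selecting sessions help?** The policy of Theorem 2(1) uses $b$ random sessions and matches Theorem 1(2). So selection does not improve the rate when $b\ll Nd$. This is compatible with the constant-factor gains reported by Du et al. When $b\gg Nd$, selection reduces the error by the factor $m/b$.

**RQ2: Does selecting candidates help?** It reduces the error by the factor $(\kappa/K)^2$ as soon as $b\gg Nd/K$, without lengthening the teacher's answers.

**RQ3: How much of a list should the student use?** The loss of ALKDRec depends only on which of three tiers an item occupies. By Theorem 1(4), any such method loses a factor $K$ when $Nd/K\ll b\ll Nd$.

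**RQ4: Can incorrect lists outnumber effective ones?** A single student suffices exactly when $\alpha>\eta$. At the ratio $1:5:4$ tuned in ALKDRec, five students are necessary and sufficient. By a Chernoff bound, $KL$ sessions labeled with the true top item then select one with error at most $L^C/K$.

**RQ5: Is pre-training essential?** With a correct teacher and the full catalog, it can be dropped.

**Proposition 4.** *Let $\kappa=N\ge L^C$, let candidates be fixed, and let the teacher be correct. Suppose $W^*$ has unit rows whose pairwise inner products are at most $L^{-C}$ in absolute value. Then $L^CNd/K$ random queries yield, in polynomial time and w.h.p., a valid $W^0$ whose set $\mathcal W$ contains an equivalent copy of $W^*$.*

## Conclusion

We determined the minimax error of active ranking distillation as a function of the budget, pool size and list length, and solved the three-effect game for the student's test error. The results are asymptotic, and the logarithmic factors are not optimized. They assume a fixed Gaussian session encoding and incoherent embeddings. They do not cover teachers whose near-ties are coin flips. The learner of Theorem 3 takes exponential time, and finding an efficient one remains open.

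## Appendix A. Auxiliary Lemmas

All $o(1)$ terms are uniform as $L\to\infty$. A negligible quantity stays negligible when multiplied by a fixed polynomial in $N,d,m$. Write
$$D(W,W')=\frac1N\sum_v\|w_v-w'_v\|.$$

Each argument involves a bounded number of matrices from $\mathcal W$, including $W^0$. Call $x$ *regular* if $\|x\|\le\sqrt{dL}$ and $|\langle a,x\rangle|\le\sqrt L\|a\|$ for every row $a$ of these matrices and of their differences. A session is regular w.h.p. On a regular session, all scores lie in $[-2\sqrt L,2\sqrt L]$, and two matrices score any item within $h/4$ of each other. Irregular sessions contribute negligibly to the expectations below.

We use Gaussian concentration for Lipschitz functions and the following known results.

- **Slepian's inequality.** If centered Gaussian vectors $X,Y$ have equal variances and $\mathbb EX_iX_j\le\mathbb EY_iY_j$, then $\max X_i$ stochastically dominates $\max Y_i$.
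- **Anderson's inequality.** Translating a symmetric convex set cannot increase its centered Gaussian measure.
- **Vector Bernstein** (Pinelis 1994). For independent centered vectors with $\|X_i\|\le B$ and $\sum\mathbb E\|X_i\|^2\le S$, we have $\Pr[\|\sum X_i\|\ge y]\le2\exp(-y^2/(2S+By))$.
- **Mirror descent** (Kakade, Shalev-Shwartz and Tewari 2012). Suppose $\sum_v\|w_v^*-w_{1,v}\|\le R$ and all rows of $G_1,\dots,G_T$ have norm at most $B$. Mirror descent from $W_1$ with the squared $\ell_{2,1+1/\log N}$ norm produces $W_i\in\mathcal W$, depending only on $G_1,\dots,G_{i-1}$, such that $\sum_i\langle G_i,W^*-W_i\rangle\le CBR\sqrt{T\log N}$.

**Lemma 1.** *For $W\in\mathcal W$ and $j\le L$ distinct items, the joint density of their scores on $[-3\sqrt L,3\sqrt L]^j$ is within a factor $e^{\pm Cj^2/L^2}$ of the standard Gaussian density.*

*Proof.* If $\Sigma$ is the covariance, the entries of $\Sigma-I$ are at most $4r$ in absolute value, so $\|\Sigma-I\|\le4rj$. Hence $|\log\det\Sigma|\le Crj^2$, and on the box $|s^\top(\Sigma^{-1}-I)s|\le Crj\cdot jL$. ∎

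**Lemma 2.** *For $1\le H\le N$ there is an interval $J_H=[\tau_H,2\sqrt L]$, with $\tau_H\ge-2\sqrt L$, on which $\varphi\le L^2H/N$, such that w.h.p. the $H$-th largest $W^0$-score is at least $\tau_H+h$. If $H<N/L^2$, then $\tau_H\ge0$.*

*Proof.* If $H\ge N/L^2$, take $\tau_H=-2\sqrt L$. Otherwise split the items into $H$ groups of size at least $N/(2H)$, and let $\bar\Phi(\tau)=2LH/N$, so that $1\le\tau\le\sqrt L$.

By Slepian's inequality, the maximum score in a group dominates $\sqrt r\,Z_0+\sqrt{1-r}\max_vZ_v$, where the $Z$'s are independent standard normals. W.h.p. this is at least $\sqrt{1-r}\,\tau-\sqrt{rL}\ge\tau-h$. Take $\tau_H=\tau-2h$. On $J_H$ we have $\varphi\le C\varphi(\tau)\le C\sqrt L\,\bar\Phi(\tau)\le L^2H/N$. ∎

In particular, with fixed candidates, w.h.p. every item of the correct list has its $W^0$-score in $J_K$. Therefore
$$\Pr[v\text{ is in the correct list}]\le L^3K/N.\tag{1}$$

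Now fix $W,W'\in\mathcal W$ and put $\Delta=W'-W$. For each pair $e=\{u,v\}$, with a fixed orientation, write
$$\Delta_u-\Delta_v=\theta_e(w_u-w_v)+a_e,\qquad a_e\perp w_u-w_v,\qquad\rho_e=\|a_e\|.$$
Both $|\theta_e|$ and $\rho_e$ are at most $Cr$. The score gaps $z_e$ under $W$ and $z'_e$ under $W'$ satisfy
$$z'_e=(1+\theta_e)z_e+\langle a_e,x\rangle.\tag{2}$$

**Lemma 3.** *The average $\bar\rho$ of $\rho_e$ over all pairs is at least $cD(W,W')$.*

*Proof.* Choose $i\ne j$ such that $R_v=\rho_{ij}+\rho_{iv}+\rho_{jv}$ has average at most $3\bar\rho$ over $v\ne i,j$. Put $\theta=\theta_{ij}$. Summing the decompositions around the triangle $i,j,v$ gives
$$\|(\theta_{iv}-\theta)(w_v-w_i)+(\theta_{jv}-\theta)(w_j-w_v)\|\le R_v.$$
The two edge vectors have length close to $\sqrt2$ and form an angle close to $120^\circ$. Thus $|\theta_{iv}-\theta|\le CR_v$.

The vectors $\Delta_v-\theta w_v$ therefore have average distance at most $C\bar\rho$ from $\Delta_i-\theta w_i$, and hence at most $2C\bar\rho$ from their mean. Since $\sum_v\Delta_v=0$, this reads
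$$\frac1N\sum_v\|\Delta_v-\theta(w_v-\bar w)\|\le C\bar\rho,$$
where $\bar w$ is the mean row. Take inner products with $w_v^0$ and average. We have $\langle\Delta,W^0\rangle=0$, while $\langle w_v-\bar w,w_v^0\rangle\ge1/2$. So $|\theta|\le C\bar\rho$, and the claim follows. ∎

In Definition 1, let $T_e$ be the event that $e$ is tied. Put $\psi=\varphi(t)$, $p=\psi^2h\gamma$ and $\lambda=N^2p$. Since $1\le t\le\sqrt L$, we have $H/(NL)\le\psi\le2H/(N\sqrt L)$. Consequently
$$\lambda\ge H^2\gamma/L^{5/2},\qquad\lambda=o(K),\qquad N\psi\gamma=o(1).\tag{3}$$

**Lemma 4.** *For any $2\le K\le H\le N$ and any pair $e$:*

1. *$cp\le\Pr[T_e]\le Cp$. If $\rho_e>0$, then $\Pr[T_e,\ z_e\langle a_e,x\rangle<0]\ge cp$.*
2. *$\Pr[T_e,\ |\langle a_e,x\rangle|<\rho_e/L]=o(p)$.*
3. *$\Pr[T_e,\ x\text{ is regular},\ e\text{ is not a probe}]=o(p)$.*
4. *Probes are disjoint pairs that are adjacent in the ranking of $W$. Their items are in the top $H$ of $W$ and $W^0$, and also of $W'$ if $x$ is regular.*

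*Proof.* On $[t-h,t+2h]$, the density $\varphi$ is within a constant factor of $\psi$. Let $n$ be the common component of $w_u$ and $w_v$ orthogonal to $w_u-w_v$, and let $\sigma=\langle n,x\rangle$. The map $(s_u,s_v)\mapsto(\sigma,z_e)$ preserves area, and both scores are within $|z_e|$ of $\sigma$.

(1) The region defining $T_e$ has area at most $2h\gamma$. It contains the event $\{\sigma\in[t+h/3,t+2h/3],\ |z_e|\le\gamma\}$, of area $2h\gamma/3$. Lemma 1 gives the two bounds. The variable $z_e$ is symmetric and independent of $(\sigma,\langle a_e,x\rangle)$, so the signs differ on half of this smaller event.

(2) Write $a_e=\beta n+a'$ with $a'\perp w_u,w_v$. Then $\langle a',x\rangle$ is independent of $(s_u,s_v)$. If $\|a'\|\ge\rho_e/2$, conditioning on the two scores bounds the probability by $Cp/L$. Otherwise $|\beta|\ge\rho_e/2$. Given $\langle a',x\rangle$, the event confines $\sigma$ to an interval of length $4/L$. Its probability is then at most $C\psi^2\gamma/L=Cp/\sqrt L$.

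(3) Apply Lemma 1 to three or four items, restricting to $T_e$ and to regular sessions. There are three ways to fail.

- More than $H$ items score at least $t-h$. This needs at least $H/2$ other such items, and their restricted expected number is at most $CpH/L$.
- A third score is within $\gamma$. This has probability at most $CpN\psi\gamma$.
- No third score is within $\gamma$, but more than $K/2$ pairs are tied. This needs at least $K/3$ ties disjoint from $e$, and their restricted expected number is at most $Cp\lambda$.

Markov's inequality and (3) bound each case by $o(p)$.

(4) The first sentence follows from the condition on third scores. An item that outranks a probed item under any of these matrices has $W$-score at least $t-h/2$. There are at most $H$ such items, including the probed one. ∎

**Lemma 5.** *Let $\mathrm{err}(W,W')$ be the probability that the top items of $W$ and $W'$ differ. Up to negligible additive terms,*
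$$L^{-C}D(W,W')\le\mathrm{err}(W,W')\le L^CD(W,W').$$

*Proof.* Suppose the winners are $u\ne v$. Outside a negligible event, both $W$-scores lie in $J_1$ and differ by at most $\sqrt L(\|\Delta_u\|+\|\Delta_v\|)$. By Lemmas 1 and 2, this has probability at most $L^C(\|\Delta_u\|+\|\Delta_v\|)/N^2$. Summing over pairs gives the upper bound.

For the lower bound, apply Lemma 4 to each $e$ with $\rho_e>0$, using $H=K=2$ and $\gamma=\rho_e/(4L)$. With probability at least $c\psi^2h\rho_e/L$, less a negligible term, the session is regular, $e$ is a probe, $|\langle a_e,x\rangle|\ge\rho_e/L$, and $z_e\langle a_e,x\rangle<0$. By (2), the two winners are then the two different members of $e$. These events are disjoint for different $e$. Sum them and apply Lemma 3. ∎

**Lemma 6.** *Fix a constant $A$. Let $\omega\le L^A$ and $\delta$ both be at least inverse polynomial in $Ndm$. Suppose that, for each $W\in\mathcal W$, a fresh sample gives a matrix $G$ with rows $\xi_vx$ such that:*

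- *the density of $x$ is at most $C$ times the standard Gaussian density;*
- *$|\xi_v|\le2$, $\Pr[\xi_v\ne0]\le\omega$, and $G=0$ if $\|x\|>\sqrt{dL}$;*
- *$\langle\mathbb EG,W^*-W\rangle\ge\omega NL^{-A}\,(D(W,W^*)-\delta)$.*

*Then $L^Cd/\omega$ samples yield, w.h.p. and in polynomial time, $W\in\mathcal W$ with $D(W,W^*)\le8\delta$. Here $C$ depends on $A$.*

*Proof.* Testing against a unit vector shows that each row of $\mathbb EG$ has norm at most $C\omega\sqrt L$. Each row of $G$ has norm at most $2\sqrt{dL}$ and second moment at most $4\omega dL$.

Let $\hat G$ be the average over a block of $\lceil L^{2A+4}d/\omega\rceil$ samples. By vector Bernstein, w.h.p. each row of $\hat G-\mathbb EG$ has norm at most $C\omega/L^{A+1}$. So the rows of $\hat G$ have norm at most $\omega L$, and
$$\langle\hat G,W^*-W\rangle\ge\tfrac12\omega NL^{-A}(D(W,W^*)-2\delta).$$

Suppose $D(W_1,W^*)\le D_0$ with $D_0\ge8\delta$. Run $T=\lceil L^{2A+4}\rceil$ mirror steps, each on a fresh block. The regret bound gives
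$$\frac1T\sum_iD(W_i,W^*)\le2\delta+CL^{A+1}D_0\sqrt{\log N/T}\le D_0/2.$$
By convexity, the average iterate is within $D_0/2$ of $W^*$. Restart there. Beginning at $W^0$ with $D_0=r$, at most $L$ restarts bring the bound below $8\delta$. Each step is an explicit convex program. ∎

For a list $\pi=(v_1,\dots,v_K)$, define the *variation* of $W$ along $\pi$ by
$$V(W;x,\pi)=\sum_{j<K}|\langle w_{v_j}-w_{v_{j+1}},x\rangle|.$$

**Lemma 7.** *Let candidates be fixed, let $\pi$ be the correct list of $x$, and let $D=D(W,W^*)$ for $W\in\mathcal W$.*

1. *$\mathbb EV(W^*;x,\pi)\le C\sqrt L$ and $\mathbb EV(W;x,\pi)\le L^4(1+KD)$.*
2. *If $KD\ge L^5$, then $V(W;x,\pi)\ge KD/L^5$ with probability $1-o(1)$.*

*Proof.* (1) The sum telescopes for $W^*$. On a regular session, replacing $W^*$ by $W$ adds at most $2\sqrt L\sum_{v\in\pi}\|w_v-w_v^*\|$. Apply (1).

(2) Use the ties of $W^*$, with $H=K$ and $\gamma=1/(KL)$, and let $W$ play the role of $W'$. Put $Z=\sum_e\rho_e\mathbf 1_{T_e}$. By Lemma 3 and (3),
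$$\mathbb EZ\ge c\lambda D\ge cKD/L^{7/2}\ge cL^{3/2}.$$
For disjoint pairs, Lemma 1 gives $\Pr[T_e\cap T_{e'}]\le(1+o(1))\Pr[T_e]\Pr[T_{e'}]$. For pairs sharing one item, it gives $\Pr[T_e\cap T_{e'}]\le Cp\psi\gamma$. Using $\rho_e\le1$ and $N\psi\gamma=o(1)$, we obtain
$$\operatorname{Var}Z\le o(1)(\mathbb EZ)^2+C\,\mathbb EZ.$$
Hence $Z\ge\mathbb EZ/2$ with probability $1-o(1)$.

By Lemma 4, ties that are not probes or have $|\langle a_e,x\rangle|<\rho_e/L$ contribute $o(\mathbb EZ)$ in expectation. So they contribute at most $\mathbb EZ/4$ with probability $1-o(1)$.

There are at most $K/2$ remaining ties. Each is adjacent in $\pi$ and, by (2), adds at least $\rho_e/L-2\gamma$ to $V$. Thus $V\ge\mathbb EZ/(4L)-1/L\ge KD/L^5$. ∎

## Appendix B. Detailed Proofs of Theorems

### Proof of Theorem 1

**The prior.** Let $\Pi$ be the orthogonal projection onto $\{\Delta:\sum_v\Delta_v=0,\ \langle\Delta,W^0\rangle=0\}$. Let $Z$ be a standard Gaussian $N\times d$ matrix. For an inverse-polynomial $\delta\le r/\sqrt L$ chosen below, put
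$$W^*=W^0+\Delta,\qquad\Delta=\delta\,\Pi Z/\sqrt d,\qquad\zeta=\delta L.$$
Call $\Delta$ *tame* if $W^*\in\mathcal W$ and $\|\Delta x\|_\infty\le\zeta$ for every pool session. If all pool sessions have norm at most $\sqrt{dL}$, then $\Delta$ is tame w.h.p.

Incoherence forces $d\ge4$, so $\mathbb E\|\Delta_v\|^2\ge\delta^2(1-1/N-1/d)\ge\delta^2/2$. As $\Delta_v$ is Gaussian, $\mathbb ED(W^0,W^*)\ge c\delta$. This distance is a $\delta/\sqrt{Nd}$-Lipschitz function of $Z$. Gaussian concentration and Anderson's inequality give, for every fixed $W\in\mathcal W$,
$$\Pr[D(W,W^*)\le c_1\delta]\le e^{-cNd}.\tag{4}$$

**Answers at one session.** Given $x$, form a graph on the items whose $W^0$-score lies in $J_H$. Join two items if these scores differ by at most $2\zeta$. Let $\nu(x)$ be the size of a maximum matching.

Suppose $x$ is regular for $W^0$ and satisfies the conclusion of Lemma 2. For tame $\Delta$, the answer to any query at $x$ is then determined by the $W^*$-order of the vertices. The unmatched vertices are pairwise nonadjacent, so they keep their $W^0$-order. Inserting the matched vertices one by one leaves at most $N^{2\nu(x)}$ possible orders.

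Put $\Lambda=L^6H^2\delta$. By Lemmas 1 and 2, the expected number of matchings with $j\le L/2$ edges is at most $C\Lambda^j/j!$. Taking $j=1$ gives $\mathbb E\nu\le C\Lambda$. A matching of size $k$ contains $\binom kj$ matchings of size $j$, so
$$\Pr[\nu\ge k]\le C\big(\Lambda/(k-j)\big)^j.$$
Taking $j=\lfloor L/2\rfloor$ gives $\nu\le3\Lambda+L$ w.h.p. With probability at least $0.9$, all pool sessions have these properties and $\sum_x\nu(x)\le Cm\Lambda$.

**Counting transcripts.** Fix such a pool and the randomness of the policy. Tame perturbations produce at most $N^Q$ transcripts, where
$$Q=\min\{Kb,\ 2b(3\Lambda+L),\ Cm\Lambda\}.$$
The first two terms bound the branching at each query. The third counts the possible orders on the whole pool. In cases 1–3, the choice $\delta=L^{-C}\min\{1,\varepsilon\}$ gives $Q\le Nd/L$. There are then at most $e^{Nd/\sqrt L}$ transcripts.

Suppose one output has error at most $\delta/L^{C'}$ for two truths, where $C'$ is large. By the triangle inequality and Lemma 5, these truths are within distance $c_1\delta$. By (4), the probability of attaining this error is therefore at most $e^{Nd/\sqrt L-cNd}$ plus a negligible term. Averaging over the pool, the policy and the prior gives the required $W^*$.

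**Tiers.** In case 4, membership in the top $j$ can vary only for items whose $W^0$-score is within $2\zeta$ of the $j$-th largest. Partition $J_K$ into polynomially many intervals of length at most $4\zeta$, all but one of exactly that length.

The number of scores in one interval has $k$-th factorial moment at most $C(4L^2K\zeta)^k$ for $k\le L$. As above, w.h.p. every interval contains at most $L^C(1+K\delta)$ scores at every pool session. Each query thus has at most $2^{qL^C(1+K\delta)}$ answers. With $\delta=L^{-C}\min\{1,Nd/(qKb)\}$, the same count applies. ∎

### Proof of Theorem 2

The condition $M\ge L^{C_0+1}Nd/K$ ensures $\gamma\le K/(H^2L)$. Fix the current $W$, and let $G$ be the contribution of one fresh session. For a probe $e=\{u,v\}$, let $y_e$ be $1$ if the teacher puts $u$ ahead, $-1$ if it puts $v$ ahead, and $0$ if neither is listed. Writing $z^*_e$ for the true gap,
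$$\langle G,W^*-W\rangle=\sum_{\text{probes }e}y_e(z_e^*-z_e).$$

By Lemma 4(4), the probed items, of which there are at most $K$, are shortlisted. On a regular session they also belong to the correct list, in either protocol. Bounded noise and (2) then give
$$\mathbb E[y_e(z_e^*-z_e)\mid x]\ge g|z_e^*|-\gamma\ge g|\langle a_e,x\rangle|-3\gamma.$$
By Lemmas 4 and 3,
$$\langle\mathbb EG,W^*-W\rangle\ge\sum_e(cp\rho_e/L-Cp\gamma)\ge c\lambda D(W,W^*)/L-C\lambda\gamma.$$
Negligible terms are absorbed here because $p\gamma$ is inverse polynomial.

Probes are disjoint, so each row of $G$ is $0$ or $\pm x$. It is nonzero with probability at most $\omega=C\lambda/N$. Lemma 6 therefore applies with $A=2$ and $\delta=L^3\gamma$. It inspects $L^CNd/\lambda$ sessions, which by (3) is at most $M$ when $C_0$ is large. By Lemma 5, the output has error at most $L^CNd/(H^2M)$.

For $M=b$, there are at most $b$ queries. For $M=m$, each inspected session is queried with conditional probability at most $C\lambda$. A Chernoff bound then gives at most $L^CNd$ queries w.h.p. ∎

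### Proof of Theorem 3

**Generating candidates.** Let $\mu$ be the law of $x$ conditioned on being effective. Define the convex function $F(W)=\mathbb E_\mu V(W;x,\pi)$, where $\pi$ is the correct list. The density of $\mu$ is at most $1/\alpha$ times the Gaussian density. So Lemma 7 gives, for all $W\in\mathcal W$,
$$F(W)-F(W^*)\ge KD(W,W^*)/(2L^5)-L.$$

Let $G$ be minus a subgradient of $V(\cdot\,;x,\pi)$ at $W$, set to zero if $\|x\|>\sqrt{dL}$. By convexity, $\langle\mathbb E_\mu G,W^*-W\rangle\ge F(W)-F(W^*)$ up to a negligible term. The rows of $G$ are $\xi_vx$ with $|\xi_v|\le2$, and they vanish outside $\pi$.

By (1), Lemma 6 applies with $\omega=CL^3K/N$, $A=9$ and $\delta=L^8/K$. Thus $n=\lceil L^CNd/K\rceil$ effective sessions yield, w.h.p., a student $W^\sharp$ with $D(W^\sharp,W^*)\le8L^8/K$.

Query $b_1=\lceil2n/\alpha\rceil$ random sessions. W.h.p. at least $n$ are effective, and the first $n$ of these are independent draws from $\mu$. Run the procedure on every subset of size $n$, using the teacher's lists. This produces at most $2^{b_1}$ candidates in $\mathcal W$, one of which is $W^\sharp$.

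**Pruning.** Say that $W$ *explains* a session if the session is not similar and the variation of $W$ along the teacher's list is at most $L^{13}$. The learner can check both conditions. Call $W$ *far* if $KD(W,W^*)>L^{18}$.

By Lemma 7(1) and Markov's inequality, $W^\sharp$ explains all effective sessions except a set of probability $o(1)$. By Lemma 7(2), the effective sessions explained by any given far candidate have probability $o(1)$.

Include $\lceil Lb_1\rceil$ further random sessions in the batch. By Hoeffding's inequality and a union bound over the candidates, w.h.p. both statements hold for their empirical fractions. Moreover, at least an $\alpha-o(1)$ fraction are effective and at most an $\eta+o(1)$ fraction are incorrect.

Choose $\ell$ candidates greedily, each explaining the most sessions not yet explained. Suppose all are far. Then at every step $W^\sharp$ would explain a new fraction of at least $\alpha-o(1)$. The chosen candidates therefore explain a fraction of at least $\ell\alpha-o(1)$. Being far, they explain at most $\eta+o(1)$. This contradicts $\ell\alpha>\eta$. So one of them is not far, and Lemma 5 proves part 1.

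**Fewer than $\ell$ predictors.** For a set $U$ of items of even size, fix signs $\xi_v$, $v\in U$, summing to zero. For a unit vector $a\perp\sum_{v\in U}\xi_vw_v^0$, let $\Delta^{U,a}$ have rows $r\xi_va/2$ on $U$ and zero elsewhere. It satisfies both linear constraints of $\mathcal W$. Since $d\ge4$, any constant number of such vectors $a$ can be chosen at constant pairwise distance.

Take $|U|\ge N-1$ and $W_i=W^0+\Delta^{U,a_i}$ for $i\le\ell$. These matrices are at distance at least $cr$ from each other and from $W^0$. Let $\pi_i$ be the correct list for $W_i$, and let $\pi_0$ be the list of $W^0$.

On regular sessions, $V(W^0;x,\pi_0)\le2\sqrt L$. For $K\ge L^C$, Lemma 7(2) shows that $V(W^0;x,\pi_i)$ is larger with probability $1-o(1)$. Hence $\pi_i\ne\pi_0$ with probability $1-o(1)$.

Since $\ell\alpha\le\alpha+\eta<1$, there are disjoint sets $A_i$ of probability $\alpha$ on which $\pi_i\ne\pi_0$. Let the teacher return $\pi_i$ on $A_i$ and $\pi_0$ elsewhere. This one teacher is admissible for every $W_i$, because $(\ell-1)\alpha\le\eta$.

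By Lemma 5, a predictor has error below $L^{-C}$ for at most one $W_i$. Fewer than $\ell$ predictors therefore miss a uniformly random $W_i$ with probability at least $1/\ell$.

**The error floor.** Take a set $U'$ of even size of order $N/(KL^4)$, which is possible when $K\le N/L^C$. Consider $2\ell$ truths $W_1+\Delta^{U',a}$ with well-separated vectors $a$. They lie in $\mathcal W$ and are at pairwise distance at least $1/(KL^C)$.

By (1), with probability $1-o(1)$ no item of $U'$ is in $\pi_1$ or in the correct list of any of these truths. All their correct lists then equal $\pi_1$. Within this event, choose a set of probability $\alpha$ on which $\pi_1\ne\pi_0$. Let the teacher return $\pi_1$ there and $\pi_0$ elsewhere.

This teacher is admissible for all $2\ell$ truths. By Lemma 5, $\ell$ predictors achieve error below $1/(KL^{C'})$ for at most half of them. ∎

### Proof of Proposition 4

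Truncate the lists so that $K\le N/L^3$, which costs only a factor $L^C$. Lemmas 1 and 2 apply with $W^*$ in place of $W^0$. Let $s=W^*x$, and define
$$B_v(x)=(K+1-\operatorname{rank}_v(x))_+/K,\qquad M_v=\mathbb E[B_v(x)\,x].$$
The weight $B_v(x)$ can be read from the teacher's list.

We first bound $M_v$ along $w_v^*$. W.h.p., $B_v>0$ implies $s_v\ge\tau_K\ge0$. Let $\bar\Phi(t)=K/(NL)$. By Lemma 1 and Markov's inequality, with probability at least $cK/(NL)$ we have $s_v\ge t$ while fewer than $K/2$ other scores exceed $t$. In that case $B_vs_v\ge1/2$. So $\langle M_v,w_v^*\rangle\ge cK/(NL)$.

Now let $a\perp w_v^*$ be a unit vector, and put $\epsilon=N^{-3}$. Shifting the Gaussian gives
$$\langle M_v,a\rangle=\epsilon^{-1}\mathbb E[B_v(x+\epsilon a)-B_v(x)]+O(\epsilon).$$
The shift leaves $s_v$ unchanged. It changes $B_v$ by at most $1/K$ for each $u$ with $|s_u-s_v|\le\epsilon|\langle a,w_u^*\rangle|$. Outside a negligible event, such a crossing matters only if $s_u,s_v\in J_K$.

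Let $\chi$ bound the absolute inner products between rows of $W^*$. The Gram matrix has norm at most $1+N\chi$. Lemmas 1 and 2 and Cauchy–Schwarz give
$$|\langle M_v,a\rangle|\le\frac{L^CK}{N^2}\sum_u|\langle a,w_u^*\rangle|+O(\epsilon)\le\frac{L^CK}{N}\sqrt{\chi+1/N}\le\frac K{NL^5}.$$

By vector Bernstein, after discarding sessions with $\|x\|>\sqrt{dL}$, a total of $L^CNd/K$ sessions estimates every $M_v$ within $K/(NL^5)$ w.h.p. The normalized estimates are within $O(L^{-4})=o(r)$ of the rows of $W^*$. They form the required $W^0$. ∎
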